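# Sharing Exploration without Communication in Multi-Player Bandits with Shareable Arms

Claude

*Autonomous unpublished manuscript*

## Abstract

Selfish agents who compete for shareable arms have to learn that the unused arms are not worth joining. Xu et al. (2023) solve this problem with *blind* policies, which use only the reward of the pulled arm and so can neither communicate nor be manipulated. Each of their $N$ players pays the full exploration cost $C_0\log T$, and they state a lower bound saying that this is unavoidable. We show that this lower bound is false for every $N\ge2$, on every Bernoulli instance with an unused arm, and we determine the true optimum. The optimal total regret of blind players is $(C_{\rm blind}+o(1))\log T$, where $C_{\rm blind}$ is the value of an explicit linear program. It is at most $H_DC_0$ instead of $NC_0$, where $D$ is the number of arms used in equilibrium and $H_D=1+\frac12+\dots+\frac1D$. The factor $H_D$ is sharp. We also find the exact constant when the players must share the arms evenly within each run. Both constants are attained by deterministic, horizon-free policies that are robust to a selfish deviation.

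## 1 Introduction

Content creators who choose topics, and radios that choose channels, split the reward of a resource with everyone who makes the same choice. When rewards are unknown, somebody has to keep testing the resources that nobody uses. It is natural to ask whether every agent must do this separately.

Xu et al. (2023) model this competition as a multi-player multi-armed bandit with averaging allocation. Their algorithm, SMAA, is blind: a player reacts to the total reward of his arm and never to his own share. No action of a rival can influence such a player, so low regret gives an approximate Nash equilibrium without any threat of punishment. For the same reason, blind players cannot send messages. Under SMAA all $N$ players repeat the same exploration, and Theorem 3.6 of Xu et al. states that every consistent blind profile must do so.

In this paper, we show that blind players can divide the exploration, and we determine exactly how far. Two observations drive the result. First, a player on a good arm needs less evidence than a player on a marginal one, because a larger surprise is needed to displace him. Second, the players on one arm need this evidence only *collectively*, although they cannot tell each other what they saw.

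To exploit the second observation, we let players inspect arms in turns. A player who sees something unexpected starts to attend everyone else's inspections. He thereby learns who was surprised after him, but not who was surprised before him. This one-sided knowledge is enough to reach the exact equilibrium.

Our contributions are the following.

- We determine the optimal asymptotic regret of blind profiles on every Bernoulli instance of the model. The lower bound needs no fairness assumption and allows shared randomness.
- We show that the worst-case price of blindness is exactly $H_D$, whatever the number of players. With two arms, the whole population pays what one SMAA player pays.
- We determine the optimal regret under fairness within each run. The factor $N$ then survives exactly when the marginal arm has a single occupant.
- We attain both constants with policies that satisfy the hypotheses of the lower bound of Xu et al. and keep their robustness guarantees.

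## 2 Preliminaries

### 2.1 Basic Setting

We use the model of Xu et al. (2023), with $N\ge2$ players and $K\ge2$ arms. The rewards $X_k(t)\in[0,1]$ are independent over arms and rounds, and those of arm $k$ have a fixed law with mean $\mu_k>0$.

In round $t$, player $j$ pulls arm $\pi_j(t)$, and $M_k(t)$ players pull arm $k$. All of these players see the same number $X_k(t)$. Each earns a share $R_j(t)$ with conditional mean $X_k(t)/M_k(t)$. Players know $N$, $K$ and their distinct ranks. We write $\tau_{j,k}(T)$ for the number of pulls of arm $k$ by player $j$ up to round $T$.

**Assumption 2.1.** The $KN$ numbers $\mu_k/i$, for $k\in[K]$ and $i\in[N]$, are distinct. At least one arm is not deterministic.

The first condition is Assumption 3.1 of Xu et al. For Bernoulli arms it implies the second. Let $\delta_0$ be the smallest gap in the set consisting of these numbers and $0$.

**Seats and equilibrium.** Call $(k,i)$ a *seat* of value $\mu_k/i$. The $N$ most valuable seats are the *equilibrium seats*. Let $m_k^*$ be the number of them on arm $k$, and let $z^*$ be the smallest of their values. By Theorem 3.1 of Xu et al., a choice of arms is a pure Nash equilibrium of the one-round game if and only if its load vector is $m^*$. Put

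$$\mathcal M^*=\{k:m_k^*>0\},\qquad D=|\mathcal M^*|,\qquad \mathcal U=[K]\setminus\mathcal M^*,\qquad \Delta_k=z^*-\mu_k\quad(k\in\mathcal U).$$

We write $\mathrm{kl}$ for the Bernoulli divergence. We set $\mathrm{kl}^+(p,q)=\mathrm{kl}(p,q)$ if $q>p$, and $\mathrm{kl}^+(p,q)=0$ otherwise.

**Definition 2.1.** A policy profile is *blind* if each $\pi_j(t)$ is a function of $X_{\pi_j(1)}(1),\dots,X_{\pi_j(t-1)}(t-1)$ and of a random seed independent of the rewards. The seed may be shared among the players.

### 2.2 Evaluation Metrics

**Regret and non-equilibrium rounds.** Following Xu et al., let

$$\mathrm{Reg}_j(T)=\sum_{t=1}^T\Big(\max_k\frac{\mu_k}{M_k(t)+\mathbb I[\pi_j(t)\ne k]}-R_j(t)\Big),\qquad \mathrm{NonEqu}(T)=\sum_{t=1}^T\mathbb I[M(t)\ne m^*].$$

The total regret is $\mathrm{Reg}=\sum_j\mathrm{Reg}_j$. A profile is *uniformly good* if $\mathbb E[\mathrm{Reg}(T)]=o(T^\alpha)$ for all $\alpha>0$, on all Bernoulli instances satisfying Assumption 2.1.

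**Robustness.** A profile is an *$\epsilon$-Nash equilibrium* if no player can raise his expected total reward by more than $\epsilon$ by changing his policy. It is *$(\beta,\epsilon)$-stable* (Boursier and Perchet, 2020) if any deviation that costs another player $u>0$ in expectation costs the deviator at least $\beta u-\epsilon$. The deviator need not be blind and may know $\mu$.

**Fairness.** Xu et al. call a profile *consistent* if, on all Bernoulli instances satisfying Assumption 2.1,

$$m_k^*T/N-\mathbb E[\tau_{j,k}(T)]\le o(T^\alpha)\qquad\text{for all }j\in[N],\ k\in\mathcal M^*,\ \alpha>0.$$

This is fairness in expectation. We call a profile *pathwise fair* on an instance if $\tau_{j,k}(T)/T\to m_k^*/N$ in probability for all $j$ and $k$.

## 3 Proposed Methods

Section 3.1 defines the optimal constants. Section 3.2 presents the algorithm, and Section 3.3 states the matching upper and lower bounds.

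### 3.1 The Cost of Certifying the Equilibrium

For $a\in\mathcal M^*$, let $r_a=\mu_a/m_a^*$, and let $n_a$ be the number of equilibrium seats of value at most $r_a$. The $n_a$ are distinct positive integers. The *marginal arm* $a_0$ has $r_{a_0}=z^*$ and $n_{a_0}=1$.

Arm $a$ loses a seat if the unused arms turn out to have $n_a$ seats of value above $r_a$. Arm $k$ supplies $b_k$ such seats if its mean exceeds $b_kr_a$. The occupants of $a$ must rule out all these alternatives, which leads to the polyhedron

$$P(p,r,n)=\Big\{x\ge0:\ \sum_kx_k\,\mathrm{kl}^+(p_k,b_kr)\ge1\ \text{ for all integer }b\ge0\text{ with }\sum_kb_k=n,\ \max_kb_kr<1\Big\}.$$

Here $x$ and $b$ have the same index set as $p$. The set is nonempty, closed and convex, and it is preserved by increasing any coordinate. Put $P_a=P((\mu_k)_{k\in\mathcal U},r_a,n_a)$ and define

$$C_0=\sum_{k\in\mathcal U}\frac{\Delta_k}{\mathrm{kl}(\mu_k,z^*)},\qquad C_{\rm blind}=\sum_{a\in\mathcal M^*}\ \min_{x\in P_a}\langle\Delta,x\rangle,$$

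$$C_{\rm fair}=N\min\big\{\langle\Delta,x\rangle:\ m_a^*x\in P_a\text{ for all }a\in\mathcal M^*\big\}.$$

All three constants vanish if $\mathcal U=\emptyset$. The guarantee of SMAA is a total regret of $(NC_0+o(1))\log T$.

**Proposition 3.1.** Suppose $\mathcal U\neq\emptyset$.

1. We have $C_0\le C_{\rm blind}\le C_0\sum_a 1/n_a\le H_DC_0$.
2. For all $N$, $K$ and $1\le D\le\min\{N,K-1\}$, the supremum of $C_{\rm blind}/C_0$ over instances with $D$ used arms is $H_D$.
3. We have $NC_0/m^*_{a_0}\le C_{\rm fair}\le NC_0/\min_a(m_a^*n_a)$. In particular, $C_{\rm fair}=NC_0$ if $m^*_{a_0}=1$, and $C_{\rm fair}\le NC_0/2$ otherwise.

*Remark 3.1.* Appendix A.2 gives the proof. If $D=1$, then $C_{\rm blind}=C_{\rm fair}=C_0$. This covers every two-armed instance with an unused arm.

### 3.2 Shared Exploration by Watching (SEW)

SEW has a *fixed* mode and a *rotating* mode. After an initialization, it runs in epochs $s=1,2,\dots$. In epoch $s$ we write

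$$\eta=1/s,\qquad W_s=\sum_{\sqrt s\le u\le s}u^4\sim s^5/5.$$

#### 3.2.1 Empirical Statistics

Each epoch begins with a fresh estimate $\nu$ of $\mu$ that is common to all players. From $\nu$ they compute the analogues $\hat m,\hat{\mathcal M},\hat{\mathcal U},\hat z,\hat\Delta,\hat r_a,\hat n_a$ of the quantities above, breaking ties by a fixed rule. Epoch $s$ is *valid* if $s\ge2$, the vector $\hat m$ is the same as in epoch $s-1$, and the numbers $\nu_k/i$ are more than $4\eta$ apart.

**Homes.** List the arms in order of index, with $\hat m_k$ copies of arm $k$, as $\ell_1,\dots,\ell_N$. The *home* of player $j$ in round $t$ is $\ell_j$ in the fixed mode and $\ell_{j+t}$ in the rotating mode, with indices modulo $N$.

**Budgets.** In a valid epoch, let

$$\hat P_a=P\big((\nu_k+\eta)_{k\in\hat{\mathcal U}},\ \hat r_a-2\eta,\ \hat n_a\big).$$

The *budget* $x_j$ of player $j$ is the lexicographically smallest solution of

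$$\min\langle\hat\Delta,x\rangle\quad\text{subject to}\quad \hat m_ax\in\hat P_a\ \text{ for every home }a\text{ of }j. \tag{1}$$

A player has one home in the fixed mode, and all of $\hat{\mathcal M}$ in the rotating mode. Everyone can compute all budgets. Players who share a home have equal budgets.

#### 3.2.2 Algorithm Details

**Initialization.** The players cycle through the arms together, pulling each twice in a row. Two unequal rewards give a fair bit, according to which is larger (von Neumann, 1951). By rejection sampling, the players obtain a common uniform $\theta\in\{0,\dots,N-1\}$. Each adds $\theta$ to his rank modulo $N$. From then on, "player $j$" in the algorithm refers to the new rank.

During the epochs, players may receive *alarms*. A player is *alert* in epoch $s$ once he has had an alarm in some epoch $u$ with $\sqrt s\le u\le s$. Each epoch has four phases.

**Phase 1: common estimation.** All players pull each arm together $s^3$ times. The averages form $\nu$.

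**Phase 2: inspection.** If the epoch is invalid, this phase takes no rounds, and players $1,\dots,N$ receive alarms in this order. Otherwise there is one block of rounds for each pair $(j,k)\in[N]\times[K]$, in a fixed order.

- The block has length $s^6$ if $k\in\hat{\mathcal M}$, and length $\lceil s^4x_{j,k}\rceil+s^3$ if $k\in\hat{\mathcal U}$.
- Player $j$ pulls arm $k$. He receives an alarm at the end of the block if the block average differs from $\nu_k$ by more than $\eta$.
- Every other alert player *watches*, that is, he also pulls arm $k$. Watching never gives an alarm to the watcher.
- From the $N$ estimated equilibrium seats, remove the last seat of $k$ if $k\in\hat{\mathcal M}$, and the least valuable seat otherwise. Assign the remaining seats to the players other than $j$ by a fixed rule. Those who are not alert pull their assigned arms.

**Phase 3: re-estimation.** This phase has $Ks^6$ rounds. The alert players pull each arm together $s^6$ times and compute the equilibrium load vector $\tilde m$ of these averages. The others pull their homes.

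**Phase 4: exploitation.** This phase has $\lceil e^{W_s-s}\rceil$ rounds. Order the alert players $j_1,j_2,\dots$ by their latest alarms, *most recent first*. In each round, the arms are determined as follows.

1. Place every player at his home.
2. For $q=1,2,\dots$, remove $j_q$. Put him on the lowest-indexed arm $k$ that currently holds fewer than $\tilde m_k$ of the other players.

Such an arm exists because there are only $N-1$ other players. Lemma A.3 shows that each player can compute his own arm.

*Example 3.1.* Let $N=K=2$. Suppose both homes are arm 1, whereas in truth $m^*=(1,1)$, and suppose $\tilde m=m^*$. If only one player is alert, he moves to arm 2. If both are alert, $j_1$ moves, and $j_2$ stays because he watched the latest alarm of $j_1$. The equilibrium is missed only if both players are misled. Each therefore needs only half of the evidence.

### 3.3 Theoretical Analysis of SEW

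Assumption 2.1 is in force throughout.

#### 3.3.1 Performances

**Theorem 3.2.** SEW is blind and deterministic, and it does not use the horizon. Let $C=C_{\rm blind}$ in the fixed mode and $C=C_{\rm fair}$ in the rotating mode. When all players follow SEW, each player $j$ satisfies

$$\limsup_{T\to\infty}\frac{\mathbb E[\mathrm{Reg}_j(T)]}{\log T}\le\frac CN .$$

**Theorem 3.3.** Let $B=D$ in the fixed mode and $B=N$ in the rotating mode. Then

$$\limsup_{T\to\infty}\frac{\mathbb E[\mathrm{NonEqu}(T)]}{\log T}\le B\sum_{k\in\mathcal U}\frac1{\mathrm{kl}(\mu_k,z^*)}.$$

Both modes are consistent. The rotating mode is pathwise fair, with almost sure convergence.

**Theorem 3.4.** Let $\epsilon=\mathbb E[\mathrm{Reg}_j(T)]$ and $\beta=\delta_0/z^*$. The SEW profile is an $\epsilon$-Nash equilibrium and is $(\beta,\ \epsilon+\beta\,\mathbb E[\mathrm{NonEqu}(T)])$-stable.

*Remark 3.2.* The proofs are in Appendices A.3–A.6. In the fixed mode, the leading terms of the regret and of $\epsilon$ are smaller than the SMAA guarantees by a factor of at least $N/H_D$. The constant $\beta$ is unchanged.

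#### 3.3.2 Regret Lower Bound

**Theorem 3.5.** Consider any uniformly good blind profile, which may depend on the horizon. On every Bernoulli instance,

$$\liminf_{T\to\infty}\frac{\mathbb E[\mathrm{Reg}(T)]}{\log T}\ge C_{\rm blind}.$$

If the profile is pathwise fair on that instance, the bound holds with $C_{\rm fair}$ in place of $C_{\rm blind}$.

Appendix A.7 gives the proof. Both constants in Theorem 3.2 are therefore exact.

Theorem 3.6 of Xu et al. (2023) asserts that every consistent blind profile has $\liminf\mathbb E[\mathrm{Reg}_j(T)]/\log T\ge C_0$ for each player. Since $H_D\le H_N<N$, Proposition 3.1 and Theorems 3.2 and 3.3 give the following.

**Corollary 3.6.** For every $N\ge2$, the fixed mode of SEW violates that assertion on every Bernoulli instance with $\mathcal U\ne\emptyset$. The rotating mode violates it whenever, in addition, $m^*_{a_0}\ge2$.

*Remark 3.3.* The proof of Xu et al. in effect applies Markov's inequality to $T/N-\tau_{j,k}(T)$, which can be negative. The faulty step replaces a conditional expectation of their auxiliary variable $c(T)$ by its unconditional expectation. The step is repaired if consistency is strengthened to

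$$\mathbb E[(m_k^*T/N-\tau_{j,k}(T))^+]=o(T^\alpha).$$

Their upper bounds do not rely on this step.

## 4 Numerical Examples

Suppose there is one unused arm $k$. Let $v_a=\Delta_k/\mathrm{kl}(\mu_k,n_ar_a)$ if $n_ar_a<1$, and $v_a=0$ otherwise. Then $C_{\rm blind}=\sum_av_a$ and $C_{\rm fair}=N\max_av_a/m_a^*$. The table evaluates these formulas for the total regret constant.

| $N$ | $\mu$ | $m^*$ | $C_0$ | $C_{\rm blind}$ | $C_{\rm fair}$ | $NC_0$ (SMAA) |
|---|---|---|---|---|---|---|
| 3 | (0.9, 0.4, 0.15) | (2, 1, 0) | 1.68 | 1.84 | 5.04 | 5.04 |
| 8 | (0.8, 0.05) | (8, 0) | 2.99 | 2.99 | 2.99 | 23.94 |
| 20 | (0.97, 0.61, 0.43, 0.02) | (10, 6, 4, 0) | 1.58 | 2.33 | 3.17 | 31.68 |

These are asymptotic constants. The schedule of SEW was chosen to keep the proofs short, and its lower-order terms are large. We do not claim an advantage at moderate horizons.

## 5 Related Works

**The price of decentralization.** In the collision model, Liu and Zhao (2010) and Besson and Kaufmann (2018) stated lower bounds in which every player explores separately. Boursier and Perchet (2019) contradicted them by sending messages through collisions, and Wang et al. (2020) reached the centralized constant in this way. The survey of Boursier and Perchet (2024) records the factor $N$ as remaining valid for players who ignore collision information. The lower bound of Xu et al. is the shareable-arm version of that statement. SEW stays within this restricted class.

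**Learning without communication.** Bubeck, Budzinski and Sellke (2021) and Liu and Sellke (2022) study minimax and gap-dependent rates without communication, up to polynomial factors in the number of arms. Their players do not receive common samples. Chang, Jafarnia-Jahromi and Jain (2021) use a commonly observed reward to keep cooperating players synchronized, as our first phase does.

**Strategic players.** Boursier and Perchet (2020) introduced selfish-robust multi-player bandits. Xu et al. (2024) obtain $O(\log^{1+\eta}T)$ regret, for any $\eta>0$, with heterogeneous sharing weights. Barnea, Schlisselberg and Mansour (2026) study strategic collaboration with explicit sharing of observations.

**Sources of the techniques.** Our change of measure is that of Lai and Robbins (1985), applied to groups of players. The resulting programs are in the spirit of Graves and Lai (1997). The pattern of estimating, verifying and recovering appears in Lattimore and Szepesvári (2017). It is known that best responses by identical players on parallel resources reach equilibrium within $N$ moves (see Fotakis, 2010), and Lemma A.4 is a variant in which some players never move. Theorem 3.4 follows the argument of Xu et al. To our knowledge, the watching mechanism and the two exact constants are new.

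## 6 Conclusion

Blind players who share arms do not have to repeat one another's exploration. The occupants of each arm must jointly certify its last equilibrium seat, and this is also sufficient. The worst-case price of blindness is therefore the harmonic number of the number of used arms. Our construction uses the fact, built into the model, that players on the same arm see the same reward. Attaining the optimal constants with small lower-order terms is left open.

## References

- I. Barnea, O. Schlisselberg, Y. Mansour. Collaborating in multi-armed bandits with strategic agents. arXiv:2605.13145, 2026.
- L. Besson, E. Kaufmann. Multi-player bandits revisited. ALT, 2018.
- E. Boursier, V. Perchet. SIC-MMAB: Synchronisation involves communication in multiplayer multi-armed bandits. NeurIPS, 2019.
- E. Boursier, V. Perchet. Selfish robustness and equilibria in multi-player bandits. COLT, 2020.
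- E. Boursier, V. Perchet. A survey on multi-player bandits. JMLR 25, 2024.
- S. Bubeck, T. Budzinski, M. Sellke. Cooperative and stochastic multi-player multi-armed bandit: Optimal regret with neither communication nor collisions. COLT, 2021.
- W. Chang, M. Jafarnia-Jahromi, R. Jain. Online learning for cooperative multi-player multi-armed bandits. arXiv:2109.03818, 2021.
- D. Fotakis. Congestion games with linearly independent paths: Convergence time and price of anarchy. Theory Comput. Syst. 47, 2010.
- T. Graves, T. L. Lai. Asymptotically efficient adaptive choice of control laws in controlled Markov chains. SIAM J. Control Optim. 35, 1997.
- W. Hoeffding. Probability inequalities for sums of bounded random variables. JASA 58, 1963.
- T. L. Lai, H. Robbins. Asymptotically efficient adaptive allocation rules. Adv. Appl. Math. 6, 1985.
- T. Lattimore, C. Szepesvári. The end of optimism? An asymptotic analysis of finite-armed linear bandits. AISTATS, 2017.
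- A. Liu, M. Sellke. The Pareto frontier of instance-dependent guarantees in multi-player multi-armed bandits with no communication. COLT, 2022.
- K. Liu, Q. Zhao. Distributed learning in multi-armed bandit with multiple players. IEEE Trans. Signal Process. 58, 2010.
- J. von Neumann. Various techniques used in connection with random digits. NBS Appl. Math. Ser. 12, 1951.
- P.-A. Wang, A. Proutiere, K. Ariu, Y. Jedra, A. Russo. Optimal algorithms for multiplayer multi-armed bandits. AISTATS, 2020.
- R. Xu, H. Wang, X. Zhang, B. Li, P. Cui. Competing for shareable arms in multi-player multi-armed bandits. ICML, 2023. arXiv:2305.19158.
- R. Xu, H. Wang, X. Zhang, B. Li, P. Cui. PPA-Game: Characterizing and learning competitive dynamics among online content creators. arXiv:2403.15524, 2024.

## A Omitted Proofs

Constants in $O(\cdot)$ may depend on $N$, $K$ and the instance.

### A.1 Basic Notations and Lemmas

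We use Theorem 1 of Hoeffding (1963). If $\bar X$ is the average of $n$ independent $[0,1]$-valued variables with mean $\mu$, and $p<\mu$, then

$$\mathbb P(\bar X\le p)\le e^{-n\,\mathrm{kl}(p,\mu)}\le e^{-2n(\mu-p)^2}. \tag{2}$$

The symmetric bound holds for the upper tail.

In a given round, let $g_j\in[0,1]$ be the mean payoff of the best response of player $j$ minus $\mu_{\pi_j}/M_{\pi_j}$. Then $\mathbb E[\mathrm{Reg}_j(T)]=\mathbb E\sum_{t\le T}g_j(t)$. We measure the regret of a round by these quantities.

**Lemma A.1.**

1. In an equilibrium round, $\sum_jg_j=0$. In any other round, $\sum_jg_j\ge\delta_0$.
2. A player on an arm $k\in\mathcal U$ has $g_j\ge\Delta_k$.
3. If $N-1$ players hold the best $N-1$ seats and the last player pulls $k\in\mathcal U$, then $\sum_jg_j=\Delta_k$.

*Proof.* Part 1 holds because all mean payoffs are seat values.

For part 2, the other players leave some arm $a$ with fewer than $m_a^*$ occupants. Joining it pays at least $z^*$, while arm $k$ pays at most $\mu_k$.

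In part 3, the last player earns $\mu_k$ and his best response pays $z^*$. Every other player earns more than $z^*$. A move would give such a player a seat outside the best $N-1$, which is worth at most $z^*$. ∎

**Lemma A.2.** If $0\le p<q<1$, $c\ge1$ and $cq\le1$, then $\mathrm{kl}(p,cq)\ge c\,\mathrm{kl}(p,q)$.

*Proof.* The map $y\mapsto\mathrm{kl}(p,y)$ is convex and vanishes at $p$. Hence $\mathrm{kl}(p,cq)\ge\frac{cq-p}{q-p}\mathrm{kl}(p,q)$, and the fraction is at least $c$. ∎

### A.2 Proof of Proposition 3.1

Let $x^0_k=1/\mathrm{kl}(\mu_k,z^*)$, so that $\langle\Delta,x^0\rangle=C_0$. Since $N\ge2$, we have $z^*<1$, and therefore $P_{a_0}=\{x:x\ge x^0\}$.

For any constraint $b$ of $P_a$, Lemma A.2 and $r_a\ge z^*$ give

$$\mathrm{kl}^+(\mu_k,b_kr_a)\ge b_k\,\mathrm{kl}(\mu_k,z^*).$$

Hence $x^0/n_a\in P_a$. These two facts give parts 1 and 3, since the $n_a$ are distinct and $n_a\ge2$ for $a\ne a_0$.

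For part 2, fix $0<\gamma<1/N$ and positive integers $m_1,\dots,m_D$ with sum $N$. Choose $1=c_1<\dots<c_D<1+\gamma$ with irrational pairwise ratios. For small $z>0$, let $\mu_a=m_ac_az$ for $a\le D$. Choose the other means in $(0,z^2)$ so that Assumption 2.1 holds.

Seat $(a,i)$ has value below $z$ if $i>m_a$, and above $(1+\gamma)z$ if $i<m_a$. Thus $m_a^*=m_a$, $z^*=z$ and $n_a=a$. The constraint with $b_k=a$ forces $x_k\ge1/\mathrm{kl}(\mu_k,ac_az)$ on $P_a$.

For fixed $c>0$ and $\mu_k<z^2$, we have $\mathrm{kl}(\mu_k,cz)\sim cz$ as $z\to0$. Therefore

$$\liminf_{z\to0}\frac{C_{\rm blind}}{C_0}\ge\sum_{a=1}^D\frac1{ac_a}\ge\frac{H_D}{1+\gamma}.$$

Letting $\gamma\to0$ completes the proof. ∎

### A.3 Lemmas on SEW

**Lemma A.3.** Each player can compute his arms from the arm rewards he has observed.

*Proof.* Validity, homes, budgets and the timetable depend only on common observations. A player sees his own blocks, so he knows whether he is alert. All alert players know $\tilde m$.

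It remains to treat player $j_q$ in Phase 4 of epoch $s$. His latest alarm occurred in an epoch $u\ge\sqrt s$. Since $u\ge\sqrt v$ for all $v\in[u,s]$, he has been alert ever since and has seen every later block. Alarms in invalid epochs are known to all players. So he knows every alarm that came after his own.

The players who received these alarms are exactly $j_1,\dots,j_{q-1}$, and the alarms determine their order. The first $q$ moves of the procedure depend only on this list, his own identity, the homes and $\tilde m$. ∎

**Lemma A.4.** Consider a round of Phase 4 with $\tilde m=m^*$. If each arm $a$ is the home of at most $m_a^*$ non-alert players, the round is an equilibrium.

*Proof.* If no alert player is put on arm $a$, its final load consists of non-alert players and is at most $m_a^*$. Otherwise, its load is at most $m_a^*$ just after the last alert player is put there, and it does not increase afterwards. Since the loads and the $m_a^*$ both sum to $N$, they are equal. ∎

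Say that a set $J$ of players *meets at $a$* in an epoch if, for some value of $t$ modulo $N$, all its members have home $a$. This depends only on $\hat m$. The next lemma shows that the evidence of such players adds up.

**Lemma A.5.** Fix an arm $a$ and a set $J$ of $m_a^*+1$ players. Let $F_u$ be the event that $J$ meets at $a$ in epoch $u$ and no member of $J$ has an alarm in that epoch. Given the history before epoch $u$, the probability of $F_u$ is at most $e^{-u^4}$.

*Proof.* Condition also on $\nu$. We may assume that the epoch is valid and that $J$ meets at $a$. Put $\eta=1/u$, $i=|J|$ and $m=\hat m_a$, so that $i\le m$. The blocks now have fixed lengths, and their rewards are independent.

*Case 1: $|\nu_k-\mu_k|>2\eta$ for some $k\in\hat{\mathcal M}$.* Take any $j\in J$. If block $(j,k)$ raises no alarm, its average lies more than $\eta$ from $\mu_k$, on the side of $\nu_k$. By (2), this has probability at most $e^{-2u^6\eta^2}\le e^{-u^4}$.

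*Case 2: $|\nu_k-\mu_k|\le2\eta$ for all $k\in\hat{\mathcal M}$.* By validity, the seats on arms of $\hat{\mathcal M}$ have the same order under $\mu$ and under $\nu$.

Since $i>m_a^*$, at least $N$ seats have true value above $\mu_a/i$. Those on arms of $\hat{\mathcal M}$ have estimated value above $\nu_a/i\ge\hat r_a$, so there are at most $N-\hat n_a$ of them. Hence at least $\hat n_a$ lie on arms of $\hat{\mathcal U}$.

Put $\rho=\hat r_a-2\eta$, and note that $\mu_a\ge m\hat r_a-2\eta\ge m\rho$. We obtain an integer vector $b\ge0$ on $\hat{\mathcal U}$ with $\sum_kb_k=\hat n_a$ such that

$$\mu_k>\frac{b_k\mu_a}{i}\ge\frac mi\,b_k\rho\qquad\text{whenever }b_k\ge1.$$

In particular $\max_kb_k\rho<1$, so $b$ indexes a constraint of $\hat P_a$.

Let $p_k=\nu_k+\eta$, which is below $\rho$ by validity. For $b_k\ge1$, Lemma A.2 gives

$$i\,\mathrm{kl}(p_k,\mu_k)\ge m\,\mathrm{kl}(p_k,b_k\rho).$$

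On $F_u$, every block $(j,k)$ with $j\in J$ and $b_k\ge1$ has average at most $p_k$. This is impossible if one of these $\mu_k$ equals $1$. Otherwise, let $x$ be the common budget of the members of $J$. By (2) and independence, the probability is at most

$$\exp\Big(-u^4\sum_{k:b_k\ge1}i\,x_k\,\mathrm{kl}(p_k,\mu_k)\Big)\le\exp\Big(-u^4\sum_km\,x_k\,\mathrm{kl}^+(p_k,b_k\rho)\Big)\le e^{-u^4}.$$

The last step uses $mx\in\hat P_a$. ∎

**Lemma A.6.** The expected number of non-equilibrium rounds in all exploitation phases together is finite.

*Proof.* Consider epoch $s$. By (2), the probability that alert players compute $\tilde m\ne m^*$ is at most $2Ke^{-s^6\delta_0^2/2}$.

Outside this event, Lemma A.4 shows that a non-equilibrium round requires a set $J$ of $m_a^*+1$ non-alert players that meets at some arm $a$. These players had no alarm in any epoch $u\in[\sqrt s,s]$. All those epochs were therefore valid and had the same $\hat m$, so $F_u$ occurred in each of them. By Lemma A.5 and a union bound over $(a,J)$, this has probability at most $K2^Ne^{-W_s}$.

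The expected number in question is thus at most

$$\sum_s2e^{W_s-s}\Big(K2^Ne^{-W_s}+2Ke^{-s^6\delta_0^2/2}\Big),$$

which is finite because $W_s\le s^5$. ∎

We next bound the budgets. In a valid epoch,

$$x_{j,k}\le\max_{a\text{ home of }j}\ \frac1{\hat m_a\,\mathrm{kl}(\nu_k+\eta,\hat z-2\eta)}\le s^2. \tag{3}$$

Indeed, a coordinate equal to the middle expression already satisfies every constraint of (1) with $b_k\ge1$. The other constraints do not involve it, so a larger value is not optimal. The second inequality is Pinsker's, since $\hat z-\nu_k>4\eta$. It follows that Phases 1–3 always last $O(s^6)$ rounds.

Call epoch $u$ *accurate* if every average in Phase 1, and every block average, is within $1/(2u)$ of its mean. Call epoch $s$ *quiet* if $\sqrt s>1+6/\delta_0$ and all epochs $u\in[\sqrt s-1,s]$ are accurate.

**Lemma A.7.** Epoch $s$ fails to be quiet with probability $O(e^{-\sqrt s/2})$. A quiet epoch is valid, orders the seats correctly, and has no alert player. Uniformly over quiet epochs, $\sum_j\langle\Delta,x_j\rangle\le C+o(1)$ as $s\to\infty$.

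*Proof.* Each average in epoch $u$ uses at least $u^3$ samples. By (2), the epoch is inaccurate with probability at most $2K(N+1)e^{-u/2}$. Summing over $u\ge\sqrt s-1$ gives the first claim.

Suppose epochs $u-1$ and $u$ are accurate and $u-1>6/\delta_0$. Both order the seats correctly, and the estimated gaps in epoch $u$ are at least $\delta_0-1/u>4/u$. So epoch $u$ is valid. Its block averages are within $1/u$ of $\nu$, so it has no alarm. This gives the second claim.

For the third claim, let $x_j^*$ solve (1) with the true $\Delta$, $m^*$ and $P_a$. By the definitions, $\sum_j\langle\Delta,x_j^*\rangle=C$ in either mode. Fix $\gamma>0$ and put $y=(1+\gamma)x_j^*+\gamma\mathbf 1$. We show that $y$ is feasible for (1) in all sufficiently late quiet epochs.

Let $a$ be a home of $j$. In a quiet epoch,

$$\hat n_a=n_a,\qquad p_k:=\nu_k+\eta=\mu_k+O(1/s),\qquad \rho:=\hat r_a-2\eta=r_a+O(1/s).$$

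Consider any of the finitely many vectors $b$ with sum $n_a$.

- If $\max_kb_kr_a<1$, the left side of the constraint at $m_a^*y$ converges to at least $1+\gamma$.
- Otherwise $b_kr_a\ge1$ for some $k$. The constraint is then present only when $1-O(1/s)\le b_k\rho<1$. In that case its left side is at least $\gamma\,\mathrm{kl}(p_k,b_k\rho)$, which tends to infinity.

So $y$ is feasible, and $\langle\hat\Delta,x_j\rangle\le\langle\hat\Delta,y\rangle$. Since $\hat\Delta_k/\Delta_k\to1$ and $\gamma$ is arbitrary, the claim follows. ∎

### A.4 Proof of Theorem 3.2

Blindness is Lemma A.3. The initialization has finite expected length because some arm is not deterministic. By Lemma A.6, the exploitation phases contribute $O(1)$ expected regret. Phases 1–3 of non-quiet epochs contribute

$$\sum_sO(s^6e^{-\sqrt s/2})=O(1).$$

In a quiet epoch, Phase 1 costs $O(s^3)$. Phase 3 and the blocks of used arms consist of equilibrium rounds. By part 3 of Lemma A.1, each round in a block of an unused arm $k$ costs exactly $\Delta_k$ in total. By Lemma A.7, the epoch costs at most $(C+o(1))s^4$.

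If epoch $s+1$ begins by round $T$, then $W_s-s\le\log T$. So the number of epochs begun is at most a deterministic $S$ with $S^5/5\le(1+o(1))\log T$. Summing over $s\le S$ gives

$$\mathbb E[\mathrm{Reg}(T)]\le(C+o(1))\log T.$$

Finally, the extracted bits are fair and independent of the times at which they appear. The output of rejection sampling is independent of the number of bits used. So $\theta$ is independent of the length of the initialization and of all later rewards. All players act identically during the initialization, and each then has a uniformly random new rank. They therefore have the same expected regret and the same expected pull counts. Dividing by $N$ proves the theorem. ∎

### A.5 Proof of Theorem 3.3

By (3), a quiet epoch satisfies $\sum_jx_{j,k}\le(B+o(1))/\mathrm{kl}(\mu_k,z^*)$ for each $k\in\mathcal U$. Repeating the count of Appendix A.4, with cost $1$ for each non-equilibrium round, gives the first claim.

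Next, $\sum_j\tau_{j,k}(T)\ge m_k^*(T-\mathrm{NonEqu}(T))$. Since all players have the same expected counts,

$$m_k^*T/N-\mathbb E[\tau_{j,k}(T)]\le\mathbb E[\mathrm{NonEqu}(T)]=O(\log T).$$

So both modes are consistent.

By Lemma A.7 and the Borel–Cantelli lemma, almost surely all but finitely many epochs are quiet. Consider the exploitation phase of a quiet epoch in the rotating mode. There, each player pulls arm $k$ exactly $m_k^*$ times in any $N$ consecutive rounds. Up to time $T$, Phases 1–3 and incomplete rotations take $O(S^7)=o(T)$ rounds. Hence $\tau_{j,k}(T)/T\to m_k^*/N$ almost surely. ∎

### A.6 Proof of Theorem 3.4

Run the profile with and without a deviation by player $j$, on the same rewards. By blindness, the other players pull the same arms in both runs. In each round, the deviator's mean payoff therefore exceeds his original one by at most $g_j(t)$. This proves the first claim.

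Let $Q$ be the expected number of rounds in which the original run is an equilibrium and $j$ changes his arm. If he moves to arm $k$ in such a round, he loses at least $\delta_0$. Another player loses only if he is on arm $k$, and then he loses

$$\frac{\mu_k}{m_k^*}-\frac{\mu_k}{m_k^*+1}\le\frac{\mu_k}{m_k^*+1}<z^*.$$

In a non-equilibrium round, the deviator gains at most $g_j(t)$ and another player loses at most $1$. So the deviator's expected loss is at least $\delta_0Q-\epsilon$, while another player's is at most $z^*Q+\mathbb E[\mathrm{NonEqu}(T)]$. Eliminating $Q$ proves stability. ∎

### A.7 Proof of Theorem 3.5

Assume $\mathcal U\ne\emptyset$, since otherwise both constants vanish. Fix $\gamma\in(0,1)$, and put $\kappa=(1-\gamma)/(1+\gamma)$. Let $\tau_j=(\tau_{j,k}(T))_{k\in\mathcal U}$, and let $J_a(t)$ be the set of players on arm $a$ in round $t$. Call round $t\le T$ *certified* if it is an equilibrium and

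$$\sum_{j\in J_a(t)}\tau_j\in(\kappa\log T)\,P_a\qquad\text{for all }a\in\mathcal M^*. \tag{4}$$

**Step 1: the expected number of uncertified rounds is $o(T)$.** By part 1 of Lemma A.1, $\mathbb E[\mathrm{NonEqu}(T)]=o(T^\alpha)$ for all $\alpha>0$, on every Bernoulli instance satisfying Assumption 2.1.

Fix $a\in\mathcal M^*$, a constraint $b$ of $P_a$, and a set $J$ of $m_a^*$ players. Define an instance $\lambda$ by changing only the arms $k\in\mathcal U$ with $b_k\ge1$. Choose their means so that Assumption 2.1 holds and

$$b_kr_a<\lambda_k<1,\qquad \mathrm{kl}(\mu_k,\lambda_k)\le(1+\gamma)\,\mathrm{kl}(\mu_k,b_kr_a).$$

Under $\lambda$, the seats of value above $r_a$ include $N-n_a$ seats on $\mathcal M^*$ and $n_a$ seats on $\mathcal U$. So arm $a$ has fewer than $m_a^*$ equilibrium seats under $\lambda$.

Let $\sigma_k$ be the number of rounds up to $T$ in which some member of $J$ pulls arm $k$, and put

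$$I=\sum_{k:b_k\ge1}\sigma_k\,\mathrm{kl}(\mu_k,\lambda_k).$$

Consider the joint history of $J$, consisting of the seed and all arm rewards seen by its members. By blindness, their actions depend on this history alone. Its log-likelihood ratio between $\mu$ and $\lambda$ is therefore

$$\Lambda=\sum_{k:b_k\ge1}\ \sum_{i=1}^{\sigma_k}Z_{k,i}.$$

Here $Z_{k,i}$ is the log-likelihood ratio of the reward of arm $k$ in the $i$-th round in which the group observes it. Under $\mu$, these variables can be realized as bounded i.i.d. sequences with means $\mathrm{kl}(\mu_k,\lambda_k)$.

On the event $I\le\log T$, each $\sigma_k$ in the sum is $O(\log T)$. Kolmogorov's maximal inequality then gives

$$\mathbb P_\mu\big(I\le\log T,\ \Lambda-I>\tfrac\gamma2\log T\big)=O(1/\log T).$$

Let $E_t$ be the event that all members of $J$ pull $a$ in round $t$ and $I\le(1-\gamma)\log T$. It is determined by the joint history of $J$, so

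$$\mathbb P_\mu(E_t)\le T^{1-\gamma/2}\,\mathbb P_\lambda(E_t)+O(1/\log T).$$

Under $\lambda$, the event $E_t$ makes round $t$ a non-equilibrium round. Hence

$$\sum_{t\le T}\mathbb P_\mu(E_t)\le T^{1-\gamma/2}\,\mathbb E_\lambda[\mathrm{NonEqu}(T)]+O(T/\log T)=o(T).$$

There are finitely many triples $(a,b,J)$. Suppose round $t$ is an equilibrium for $\mu$ and none of their events $E_t$ occurs. For $J=J_a(t)$ and each constraint $b$ of $P_a$, the inequality $\sigma_k\le\sum_{j\in J}\tau_{j,k}(T)$ gives

$$(1+\gamma)\sum_{k\in\mathcal U}\sum_{j\in J}\tau_{j,k}(T)\,\mathrm{kl}^+(\mu_k,b_kr_a)\ge I>(1-\gamma)\log T.$$

So round $t$ is certified, which completes Step 1. By Markov's inequality, with probability $1-o(1)$ the number $G$ of certified rounds is at least $(1-\gamma)T$.

**Step 2: the general bound.** In any certified round, the sets $J_a(t)$ partition the players. By (4), with probability $1-o(1)$,

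$$\sum_j\langle\Delta,\tau_j\rangle\ge\kappa\,C_{\rm blind}\log T.$$

Part 2 of Lemma A.1 gives $\mathbb E[\mathrm{Reg}(T)]\ge\mathbb E\sum_j\langle\Delta,\tau_j\rangle$. Letting $T\to\infty$ and then $\gamma\to0$ proves the first claim.

**Step 3: the pathwise fair bound.** With probability $1-o(1)$, we also have $\tau_{j,a}(T)\le(1+\gamma)m_a^*T/N$ for all $j$ and all $a\in\mathcal M^*$. Let $\bar\tau=\frac1N\sum_j\tau_j$. Coordinatewise,

$$\frac1G\sum_{t\text{ certified}}\ \sum_{j\in J_a(t)}\tau_j\ \le\ \frac1G\sum_j\tau_{j,a}(T)\,\tau_j\ \le\ \frac{m_a^*}{\kappa}\,\bar\tau.$$

By (4) and convexity, the left side lies in $(\kappa\log T)P_a$. Increasing coordinates preserves membership, so $m_a^*\bar\tau\in(\kappa^2\log T)P_a$ for every $a$. Therefore

$$\sum_j\langle\Delta,\tau_j\rangle=N\langle\Delta,\bar\tau\rangle\ge\kappa^2\,C_{\rm fair}\log T$$

with probability $1-o(1)$. The second claim now follows as in Step 2. ∎
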